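\documentclass{amsart}
\usepackage{amssymb, amsfonts, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Critical threshold for perfect simulation]{An Inhibitory Neuronal Network on $\mathbb{Z}$: a short proof of the critical threshold for perfect simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Goncalves' network of inhibitory neurons on $\mathbb{Z}$, with nearest neighbor interactions and spiking rates in $[\beta_*,\beta^*]$, where $0<\beta_*<\beta^*<\infty$. We give a short, self-contained proof that the ratio $\delta=\beta_*/(\beta^*-\beta_*)$ has a critical value $\delta_c\in[1/16,1]$. Above it, the backward procedure of the perfect simulation algorithm stops almost surely for every neuron. Below it, the procedure started from any given neuron runs forever with positive probability. The proof uses no contours, no comparison with oriented percolation and no renewal measure. It consists of a first jump equation for intervals, a product inequality and one induction. We also shorten the proof of the Doeblin condition for the finite network.
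\end{abstract}

\maketitle

\section{Introduction}

In an inhibitory network, each spike of a neuron delays the spikes of its neighbors. Cottrell \cite{Cot} modeled this by giving every neuron a state of inhibition, which decreases with time and triggers a spike when it reaches $0$. In the extension due to Goncalves \cite{Gon}, spikes occur at random, at a rate that depends on the state.

The main theorem of \cite{Gon} (Theorem 8 of the arXiv version) concerns neurons indexed by $\mathbb{Z}$, with nearest neighbor interactions and rates in $[\beta_*,\beta^*]\subset(0,\infty)$. To simulate one neuron, one follows its clan of ancestors into the past until the clan is empty. According to the theorem, a critical value $0<\delta_c<\infty$ of $\delta=\beta_*/(\beta^*-\beta_*)$ separates almost sure extinction of the clan from survival with positive probability. Our purpose is to give a simpler proof of it. One quantifier in the printed statement has to be moved; see Remark \ref{rem:quantifier}.

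The clan is a threshold contact process in the sense of Cox and Durrett \cite{CD}, and the difficulty is to show that it survives for small $\delta$. We know of three earlier methods. The first, used in \cite{Gon} after Ferrari et al.\ \cite{FGGL} and Griffeath \cite{Gri}, traces the outer contour of a finite space-time cluster, codes and counts its possible shapes, and bounds the probability of each. The second compares the process with oriented percolation (Harris \cite{H74}, Bramson and Durrett \cite{BD}; see Swart \cite[Section 7.3]{Sw}), which moves the contour argument to a discrete model. The third, due to Holley and Liggett \cite{HL}, has no contours and yields the better bound $\delta_c\ge 1/4$. It requires constructing a renewal measure and verifying an inequality for it on every finite subset of $\mathbb{Z}$.

Here we only need to follow intervals for one jump. An interval either grows or loses a site. The lost site matters only if it has a long line of ancestors, and such a line keeps the two remaining pieces apart, so that they move as independent processes would. This gives a convolution inequality, and an induction finishes the proof. The tools are the Markov property and finite sums.

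Several ingredients have earlier sources. The graphical construction is that of Harris \cite{H78}. Monotonicity in $\delta$ and extinction for $\delta\ge1$ are classical for contact processes (see \cite{H74, Gri, FGGL}). Our convolution inequality is a crude analogue of the equation that defines the renewal measure of \cite{HL}. Our product inequality is in the spirit of the disjoint occurrence inequality of van den Berg and Kesten \cite{BK}, and it is a weak relative of Konno's correlation inequality, proved by van den Berg, H\"aggstr\"om and Kahn \cite{BHK}. None of these results is assumed. What we have not found elsewhere is the use of this weak inequality, which has a proof of a few lines, to obtain survival by induction.

Section 2 recalls the model. Section 3 gives a one-paragraph proof of the other theorem of \cite{Gon}, the Doeblin condition for finitely many neurons. Section 4, which does not depend on it, contains the main theorem and its whole proof.

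\section{The model}

Neuron $i$ has a state of inhibition $X^i_t\ge0$ and spikes at rate $\beta_i(X^i_{t-})$, where $\beta_i$ is continuous, positive and non-increasing on $[0,\infty)$. A spike of $i$ has two effects:
\begin{itemize}
\item the state of $i$ is drawn afresh from a law $F^i$;
\item the state of each $j\ne i$ goes up by a weight $W_{i\to j}\ge0$.
\end{itemize}
Between spikes the state of $i$ follows $\dot x=-\alpha_i(x)$, with $\alpha_i\ge0$. As in \cite{Gon}, this equation is taken to define a flow on $[0,\infty)$. It does so, for instance, if $\alpha_i$ is $\mathcal C^1$ and the flow is stopped at $0$.

\section{Doeblin condition}

Suppose there are $N$ neurons, and let $Q$ be the transition kernel of the network observed just after its successive spikes. The next statement contains Theorem 4 of the arXiv version of \cite{Gon}, where the $F^i$ are in addition absolutely continuous.

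\begin{theorem}
For every compact $K\subset\mathbb{R}_+^N$ there are $d\in(0,1)$ and a probability measure $\nu$ on $\mathbb{R}_+^N$ such that $Q^N(x,\cdot)\ge d\,\nu$ for all $x\in K$.
\end{theorem}

\begin{proof}
Choose $R$ such that $x^k+\sum_{j\neq k}W_{j\to k}\le R$ for all $x\in K$ and all $k$. Put $m=\min_k\beta_k(R)>0$ and $M=1+\sum_k\beta_k(0)$. Start from $x\in K$, and suppose that the first $N$ spikes come from neurons $1,\dots,N$ in this order, with waiting times $t_1,\dots,t_N$ and new states $y_1,\dots,y_N$. Every neuron has then been reset, so the final configuration is a function $\Psi(t,y)$ that does not involve $x$. Each neuron spikes from a state at most $R$, and the total rate never exceeds $M$. Hence this scenario has density at least $m^Ne^{-M(t_1+\dots+t_N)}$ with respect to $dt\,F^1(dy_1)\cdots F^N(dy_N)$. Take $d=(m/M)^N$, and let $\nu$ be the law of $\Psi(\tau,Y)$ for independent $\tau_k\sim\mathrm{Exp}(M)$ and $Y_k\sim F^k$.
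\end{proof}

\begin{remark}
The scenario and the density bound come from \cite{Gon}. We only observe that they suffice, so the change of variables made there can be omitted.
\end{remark}

\section{Perfect simulation}

From now on the neurons are indexed by $\mathbb{Z}$, neuron $i$ is inhibited by $i-1$ and $i+1$ only, and all rates lie in $[\beta_*,\beta^*]$ with $0<\beta_*<\beta^*<\infty$. Each site carries a Poisson process of \emph{sure} marks, of rate $\beta_*$, and one of \emph{possible} marks, of rate $\beta^*-\beta_*$. All these processes are independent. A change of time unit does not affect extinction, so we take the two rates to be
$$\delta=\frac{\beta_*}{\beta^*-\beta_*}\qquad\text{and}\qquad 1.$$
Time $t\ge 0$ is counted into the past. The clan of ancestors $C^A_t$ of a finite set $A\subset\mathbb{Z}$ is built as follows.

\medskip
\textbf{Algorithm (backward procedure)}
\begin{enumerate}
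\item Start from $C^A_0=A$.
\item At a sure mark of $j$, remove $j$ if it is in the clan.
\item At a possible mark of $j$, add $j$ if $j-1$ or $j+1$ is in the clan.
\end{enumerate}
\medskip

The extinction time for neuron $i$ is $T^i_{stop}=\inf\{t: C^{\{i\}}_t=\emptyset\}$. The ends of a clan move outward by unit steps at rate $1$, so only finitely many sites and marks are involved up to any finite time.

A \emph{path} is a right-continuous step function $\pi:[0,t]\to\mathbb{Z}$ with jumps $\pm1$ that enters a site only at a possible mark of that site and never sits on a sure mark. By induction on the marks, $C^A_t$ is the set of positions at time $t$ of the paths starting in $A$. In particular $C^A_t$ increases with $A$.

\begin{theorem}\label{thm:main}
There is a critical value $\delta_c\in[1/16,1]$ such that:
\begin{itemize}
\item[-] if $\delta>\delta_c$, then $\mathbb{P}(\forall i,\ T^i_{stop}<\infty)=1$;
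\item[-] if $\delta<\delta_c$, then $\mathbb{P}(T^i_{stop}=\infty)>0$ for every $i$.
\end{itemize}
Moreover, $\mathbb{P}(T^i_{stop}=\infty)$ is $0$ for $\delta\ge1$ and at least $1/2$ for $\delta\le1/16$.
\end{theorem}

For survival we use only \emph{leftward} paths, those whose jumps all equal $-1$. Let $L^A_t\subset C^A_t$ be the set of positions at time $t$ of the leftward paths starting in $A$. In this Markov chain, a member $j$ is removed at the sure marks of $j$ and adds $j-1$ at the possible marks of $j-1$. Thus distinct members use distinct Poisson processes. For finite $A\subset\{0,1,2,\dots\}$, put
$$q(A)=\mathbb{P}(\text{no leftward path from $A$ ever visits } 0).$$

\begin{proposition}\label{prop:product}
Let $k\ge1$, let $A\subset\{1,\dots,k-1\}$, and let $B\subset\{k+1,k+2,\dots\}$ be finite. Then
$$q(A\cup B)-q(A\cup\{k\}\cup B)\le q(A)\,q(B).$$
\end{proposition}

\begin{proof}
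The left side is the probability that some leftward path $\pi$ from $k$ reaches $0$, say at time $s$, while none from $A\cup B$ ever does. On this event no leftward path from $A\cup B$ meets $\pi$ during $[0,s]$, since it could then follow $\pi$ to $0$. Two leftward paths cannot exchange order without meeting. So for $t\le s$, the set $L^A_t$ lies strictly to the left of $\pi(t)$ and $L^B_t$ strictly to its right. Also $L^A_s=\emptyset$, because a path from $A$ cannot get to the left of $0$ without visiting it. Our event is therefore contained in
$$D=\{\text{for all $t$, the sets $L^A_t$ and $L^B_t$ are disjoint and do not contain } 0\}.$$

While $L^A$ and $L^B$ are disjoint they use distinct Poisson processes, so the pair has the same jump rates as a pair of independent chains started from $A$ and $B$. Stopped at their first intersection, the two pairs thus have the same law. Hence $D$ has the same probability for both pairs, and for the independent pair this probability is at most $q(A)q(B)$.
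\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By translation invariance, $\theta(\delta)=\mathbb{P}(T^i_{stop}=\infty)$ does not depend on $i$.

\medskip
\emph{Extinction for $\delta\ge1$.}
Let $p(A)$ be the probability that $C^A$ dies out. Put $p_n=p(\{1,\dots,n\})$, $p_0=1$ and $\Delta_n=p_{n-1}-p_n\ge0$. An interval grows at each end at rate $1$ and loses each of its sites at rate $\delta$. Conditioning on the first jump gives, for $n\geq1$,
$$2\Delta_{n+1}=\delta\sum_{k=1}^n\big[p(\{1,\dots,n\}\setminus\{k\})-p_n\big].$$
All terms of the sum are non-negative, and those with $k=1$ or $k=n$ equal $\Delta_n$. So $\Delta_2\ge\Delta_1/2$, and $\Delta_{n+1}\ge\Delta_n$ for $n\ge2$. Since $\sum_n\Delta_n\le1$, we get $\theta(\delta)=\Delta_1=0$.

\medskip
\emph{Survival for $\delta\le1/16$.}
For $b\geq 1$ and $0\le a\le b$, write $q_{a,b}=q(\{a,\dots,b-1\})$, so that $q_{b,b}=1$ and $q_{0,b}=0$. Let $1\le a<b$ and $I=\{a,\dots,b-1\}$. From $I$, the chain $L$ gains $a-1$ at rate $1$ and loses each site at rate $\delta$. Conditioning on the first jump and applying Proposition \ref{prop:product}, we obtain
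\begin{equation}\label{eq:conv}
q_{a,b}-q_{a-1,b}=\delta\sum_{k=a}^{b-1}\big[q(I\setminus\{k\})-q(I)\big]\le\delta\sum_{k=a}^{b-1}q_{a,k}\,q_{k+1,b}.
\end{equation}
We show by induction on $b$ that
$$U_b:=\sum_{a=1}^b2^{b-a}q_{a,b}\le2.$$
We have $U_1=1$. Let $b\geq2$ and assume $U_k\le2$ for all $k<b$. Multiply \eqref{eq:conv} by $2^{b-a}$ and sum over $1\le a<b$. The terms $q_{a,b}$ add up to $U_b-1$. The terms $q_{a-1,b}$ add up to at most $(U_b-1)/2$, because $q_{0,b}=0$. On the right, write $2^{b-a}=2\cdot2^{k-a}\cdot2^{b-k-1}$ and sum over $a$ first. This gives
$$\frac{U_b-1}{2}\le2\delta\sum_{k=1}^{b-1}U_k\,2^{b-k-1}q_{k+1,b}\le4\delta\,U_b\le\frac{U_b}{4},$$
that is, $U_b\le2$.

In particular $1+2q(\{n\})\le U_{n+1}\le2$ for all $n\ge1$. After a translation, this says that $L^{\{0\}}$ visits $-n$ with probability at least $1/2$. These events decrease in $n$, so with probability at least $1/2$ the clan of $0$ visits infinitely many sites. It then never dies out, and hence $\theta(\delta)\ge1/2$.

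\medskip
\emph{The critical value.}
Raising $\delta$ amounts to adding independent sure marks, which can only destroy paths. So $\theta$ is non-increasing, and $\delta_c=\sup\{\delta:\theta(\delta)>0\}$ lies in $[1/16,1]$. For $\delta<\delta_c$ we have $\theta(\delta)>0$. For $\delta>\delta_c$ we have $\theta(\delta)=0$, and a countable union over $i$ completes the proof.
\end{proof}

\begin{remark}\label{rem:quantifier}
In \cite{Gon} the second assertion is printed as $\mathbb{P}(\forall i,\ T^i_{stop}=\infty)>0$. The proof there estimates $\mathbb{P}(T^i_{stop}<\infty)$ for a fixed $i$, which corresponds to our statement, and the printed formula is false if read literally. Indeed, $T^i_{stop}<\infty$ whenever the first sure mark of $i$ precedes all possible marks of $i\pm1$. For $i\in3\mathbb{Z}$ these events are independent and have probability $\delta/(2+\delta)$, so almost surely one of them occurs. What does hold, by the ergodic theorem for spatial shifts of the marks, is that $\{i:T^i_{stop}=\infty\}$ almost surely has density $\theta(\delta)$.

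The proof in \cite{Gon} also mentions the strict bound $\delta_c<1$, although its extinction argument treats only $\delta>1$. That bound is not part of the theorem, and we do not claim it.
\end{remark}

\begin{remark}
Suppose that $i$ is inhibited by the neurons of $i+V$, for a finite non-empty set $V\subset\mathbb{Z}\setminus\{0\}$, so that paths have their jumps in $V$. Then there is still a critical value, and $1/16\le\delta_c\le|V|$. For the lower bound, the paths whose jumps all equal a fixed $v\in V$ form a copy of $L$. For the upper bound, a clan of size $n$ gains a site at rate at most $|V|n$ and loses one at rate $\delta n$. When $\delta\ge|V|$, its successive sizes are dominated by a symmetric simple random walk and so reach $0$.
\end{remark}

\end{document}
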